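# A Short Regret Analysis of Online Policy Optimization for Robust MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Li, Wang and Zhang stated a regret bound of order $H^2S\sqrt{AK\iota}$, with $\iota$ logarithmic, for robust optimistic policy optimization under $(s,a)$-rectangular $\ell_1$ uncertainty. Their proof is known to be invalid. We give a short, elementary proof that the same algorithm satisfies this bound, with an absolute constant, on every robust MDP meeting their assumptions, once the number of episodes $K$ exceeds a threshold depending on the MDP. This falls short of a bound holding uniformly over all MDPs and all $K$, and necessarily so: a two-state example shows that the uniform statement is false for every algorithm. For arbitrary $K$, we prove regret $\tilde O(\mathrm{poly}(H,S,A)\sqrt{K/p})$, where $p$ is the smallest nominal transition probability. The exponent of $p$ cannot be improved.

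## 1 Introduction

In an online robust Markov decision process (MDP), an agent collects data from one transition kernel and is scored on the worst kernel nearby. A state can therefore matter greatly to the score while hardly ever appearing in the data.

Dong et al. [1] proposed Robust Optimistic Policy Optimization (ROPO) for this problem. Their main theorem assumes a strictly positive nominal kernel and asserts that, with probability at least $1-\delta$,

$$
\mathrm{Regret}(K)=O\Big(H^2S\sqrt{AK\log\big(SAH^2K^{3/2}(1+\rho)/\delta\big)}\Big). \tag{1}
$$

Two steps of their proof fail. Their Lemma 3 applies a counting bound for observed trajectories to expectations under adversarial kernels, an error pointed out by Lu et al. [2]. Their Lemma 2 moves a sum over episodes inside an expectation whose kernel must depend on the episode. He et al. [3] also report flaws in the analysis. We know of no valid proof for ROPO, which leaves the following question.

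<p align="center"><i>In what sense does ROPO satisfy (1), and how short can the proof be?</i></p>

The answer depends on how (1) is read. As a statement about a fixed MDP as $K\to\infty$, it is true, with an absolute constant and no added assumption (Theorem 1). As a statement uniform over MDPs and $K$, which is what the sample complexity claim in [1] requires, it is false (Theorem 2). Theorem 3 supplies a replacement valid for every $K$.

The proof of Theorem 1 uses no Lagrangian duality, Fenchel conjugates, covering nets or summation of bonuses. Its only outside ingredients are Hoeffding's lemma and the Hoeffding and Chernoff tail bounds.

**Table 1.** Regret under $(s,a)$-rectangular $\ell_1$ uncertainty. Here $\epsilon=\min\{\rho/2,1\}$.

| | Algorithm | Requires | Regret |
|---|---|---|---|
| [2] | Value based | Vanishing minimal value | $\tilde O(\sqrt{\min\{H,\rho^{-1}\}H^2SAK})$ |
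| [3] | Value based | Visitation ratio $C$ | $\tilde O(CH^2S^2A+H^2\sqrt{CS^3AK})$ |
| Theorem 1 | ROPO | $p>0$, large $K$ | $O(H^2S\sqrt{AK\iota})$ |
| Theorem 2 | Any | An MDP with $p=1/(3K)$ | $\Omega(\epsilon K)$ |
| Theorem 3 | ROPO | $p>0$ | $O((1+\epsilon HS)H^3S\iota\sqrt{AK/p})$ |

## 2 Related work

**Online RL with robust MDP.** Lu et al. [2] prove a linear lower bound using a state that the nominal kernel never reaches. He et al. [3] quantify the cost of rarely reached states. The example in Theorem 2 is a strictly positive version of their constructions. Both papers give upper bounds for value-based algorithms.

**Total-variation uncertainty.** The worst expectation over an $\ell_1$ ball is a mixture of the worst outcome and a conditional value-at-risk; see Jiang and Guan [4]. This is Lemma 2(a) below. The weights in the second term are dominated by the nominal kernel, a fact used in [2, 3] under assumptions that make the first term vanish. We keep the first term and use the fact that it shifts all action values equally.

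**Policy optimization.** Analyzing exponential weights state by state goes back to Even-Dar et al. [5], and Shani et al. [6] give an optimistic version. Li et al. [7] study mirror descent for discounted robust MDPs. Our treatment of late episodes adapts an idea of Khodadadian et al. [8] from exact, non-robust natural policy gradient: a sublinear convergence bound forces the probabilities of suboptimal actions to decay geometrically.

## 3 Robust MDP and uncertainty sets

**Robust Markov decision process.** There are $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. Rewards lie in $[0,1]$ and are drawn independently with means $r_h(s,a)$. As in [1], the nominal kernel is strictly positive, so

$$p:=\min_{h,s,a,s'}P_h^o(s'\mid s,a)>0 .$$

At step $h=1$, all quantifiers, sums and maxima over states refer to $s_1$ alone. Thus every pair $(h,s)$ is reached with probability at least $p$ under every policy.

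**Rectangular uncertainty sets.** Let $\rho\ge0$ and $\epsilon=\min\{\rho/2,1\}$. Write $qV=\sum_s q(s)V(s)$. For a distribution $P$ on states, define

$$\sigma_P(V)=\min\{qV:\ q\text{ a distribution},\ \|q-P\|_1\le\rho\}.$$

This operator is monotone and satisfies $\sigma_P(V+c)=\sigma_P(V)+c$ for constants $c$.

**Robust Bellman equation.** The robust values of a policy $\pi$ are given by $V^\pi_{H+1}=0$ and

$$Q_h^\pi(s,a)=r_h(s,a)+\sigma_{P_h^o(\cdot\mid s,a)}(V_{h+1}^\pi),\qquad V_h^\pi(s)=\langle\pi_h(\cdot\mid s),Q_h^\pi(s,\cdot)\rangle .$$

The optimal values $Q^*,V^*$ obey the same recursion with a maximum over actions [9]. Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\Delta\le H$ be the smallest positive gap. If no gap is positive, every policy is optimal and there is nothing to prove.

**Learning protocol and regret.** In episode $k$ the agent runs a policy $\pi^k$ on the nominal kernel. Writing $Q^k,V^k$ for the robust values of $\pi^k$,

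$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^k(s_1)\big).$$

## 4 Algorithm

We recall ROPO with the learning rate and bonus of [1]. It uses neither $p$ nor $\Delta$. For $\delta\in(0,1)$, put

$$\iota=\log\frac{3SAH^2K^{3/2}(4+\rho)}{\delta},\qquad \beta=\sqrt{\frac{2\log A}{H^2K}} .$$

Up to an absolute factor, $\iota$ is the logarithm in (1).

**Robust policy evaluation.** Let $N=N_h^k(s,a)$ be the number of visits to $(h,s,a)$ before episode $k$, or $1$ if there were none. Let $\hat r$ and $\hat P$ be the empirical reward and next-state distribution from those visits. The bonus is

$$b_h^k(s,a)=\sqrt{\frac{2\log(3SAH^2K/\delta)}{N}}+2H\sqrt{\frac{S\iota}{N}}+\frac1{\sqrt K}.$$

We only use the bounds

$$2H\sqrt{S\iota/N}\le b_h^k(s,a)\le5H\sqrt{S\iota/N}. \tag{2}$$

Starting from $\hat V_{H+1}^k=0$, the algorithm computes

$$\hat Q_h^k(s,a)=\min\{\hat r+\sigma_{\hat P}(\hat V_{h+1}^k)+b_h^k(s,a),\,H\},\qquad \hat V_h^k(s)=\langle\pi_h^k(\cdot\mid s),\hat Q_h^k(s,\cdot)\rangle .$$

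At an unvisited triple the bonus exceeds $H$, so $\hat Q_h^k(s,a)=H$.

**Policy improvement.** The policy $\pi^1$ is uniform, and

$$\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)\exp\big(\beta\hat Q_h^k(s,a)\big).$$

The sign follows the text of [1]. The minus sign in its pseudocode is a misprint.

## 5 Theoretical results

### 5.1 Results for a fixed robust MDP

**Theorem 1 (Regret under $(s,a)$-rectangular uncertainty).** *Suppose that*

$$\sqrt K\ge\frac{12800\,H^6SA\sqrt{\log A}\;\iota}{p\,\Delta^2}. \tag{3}$$

*Then, with probability at least $1-\delta$, ROPO satisfies*

$$\mathrm{Regret}(K)\le10(1+\epsilon H)H^2S\sqrt{K\log A}. \tag{4}$$

*In particular, for every robust MDP of Section 3 and every $\delta$, there is a $K_0$ such that for each $K\ge K_0$, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le10H^2S\sqrt{AK\iota}.$$

The proof, in Appendix A, rests on three observations.

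1. The learning rate is so small that the policy stays nearly uniform for about $\sqrt K$ episodes. After these episodes, all value estimates are accurate.
2. Once a common shift is removed from the values, the adversary's weights are dominated by the nominal kernel. That kernel does not depend on the episode, so the regret bounds of exponential weights can be added along it.
3. The resulting bound holds for every initial run of episodes. It therefore forces suboptimal actions to die out geometrically.

**Remark 5.1.** Bound (4) has no $\log K$ factor, so it is asymptotically stronger than (1). Condition (3) is polynomial in the problem parameters. Passing from (4) to the last display also uses $A\iota\ge(1+\epsilon H)^2\log A$, which can require exponentially large $K$ when $\epsilon H$ is large. The following refinement, which Theorem 1 does not need, avoids this.

**Proposition 1.** *If (3) holds with $\Delta$ replaced by $\Delta^2/(2H^3\log A)$, then with probability at least $1-\delta$,*

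$$\mathrm{Regret}(K)=O\big(H^2S\sqrt{K\log A}\,\log(2H^2/\Delta)\big),$$

*with an absolute constant.*

Under this hypothesis $2H^2/\Delta\le K$. Hence (1) holds up to a factor $\sqrt{\log K}$ beyond a polynomial threshold. It holds as written once, in addition, $\log K\ge\log^2(2H^2/\Delta)$.

### 5.2 Results for an arbitrary number of episodes

**Theorem 2 (A threshold is necessary).** *Let $0<\rho\le2$ and $K\ge1$. For every algorithm there is a robust MDP with $S=A=H=2$, $\Delta=1$ and $p=1/(3K)$ on which $\mathrm{Regret}(K)\ge\rho K/4$ with probability at least $1/3$.*

Taking $\delta=1/4$ and $K$ large refutes the uniform version of (1).

**Theorem 3 (Regret for every $K$).** *For every $K$, with probability at least $1-\delta$, ROPO satisfies*

$$\mathrm{Regret}(K)\le21(1+\epsilon HS)H^3S\,\iota\sqrt{AK/p}.$$

**Remark 5.2.** The regret in Theorem 2 is of order $\rho\sqrt{K/p}$. So $p^{-1/2}$ in Theorem 3 cannot be replaced by $p^{-\alpha}$ for any $\alpha<1/2$.

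## 6 Conclusion and future directions

ROPO attains the rate stated in [1] on each fixed robust MDP with a positive nominal kernel, but no algorithm attains it uniformly. We have not optimized the powers of $H$ and $S$ in (3) or in Theorem 3. The example of Theorem 2 also refutes the uniform form of the $s$-rectangular bound in [1] (see Appendix B). We do not prove an upper bound for that case.

## A Proof of Theorem 1

Set

$$G=H\sqrt{K\log A},\qquad m=\Big\lceil\frac1{\beta H}\Big\rceil,\qquad N_0=\frac{mp}{2eA}.$$

Then $\beta G=\sqrt2\log A$, so $1/\beta\le1.03\,G$. Under (3) we also have $m\le K$, $H\le G/2$, and

$$mH\le2G,\qquad N_0\ge\frac{p\sqrt K}{8A\sqrt{\log A}}\ge\frac{1600H^6S\iota}{\Delta^2}. \tag{5}$$

### A.1 Good events

Let $\mathcal G_1$ be the event that, in every episode and at every previously visited triple,

$$|\hat r-r_h(s,a)|\le\sqrt{\iota/N},\qquad\|\hat P-P_h^o(\cdot\mid s,a)\|_1\le2\sqrt{S\iota/N}.$$

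Let $\mathcal G_2$ be the event that every triple is visited at least $N_0$ times in the first $m$ episodes.

**Lemma 1 (Good events).** *We have $\mathbb P(\mathcal G_1)\ge1-\delta/2$. Under (3), also $\mathbb P(\mathcal G_2)\ge1-\delta/2$.*

*Proof.* Note that $e^{-\iota}\le\delta/(12HSAK)$. The $\ell_1$ distance between two distributions is twice their largest difference on a set of states. Apply Hoeffding's inequality to the first $n$ samples at each triple, and take a union bound over triples, over $n\le K$ and over sets of states. Then $\mathcal G_1$ fails with probability at most

$$HSAK\big(2e^{-2\iota}+2^Se^{-2S\iota}\big)\le4HSAKe^{-2\iota}\le\delta/2 .$$

For $k\le m$, any two action probabilities at a state have ratio at most $e^{\beta H(k-1)}\le e$. So, given the past, episode $k$ visits each triple with probability at least $p/(eA)$. Each count therefore stochastically dominates a binomial variable of mean $2N_0$. By the Chernoff bound and (5), $\mathcal G_2$ fails with probability at most $HSAe^{-N_0/4}\le HSAe^{-\iota}\le\delta/2$. ∎

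### A.2 Removing the common shift

Define

$$\tau_P(V)=\min\Big\{\mu V:\ 0\le\mu\le P,\ \sum_s\mu(s)=1-\epsilon\Big\}.$$

Let $U^k,W^k,U^*,W^*$ be defined by the recursions for $Q^k,V^k,Q^*,V^*$, respectively, with $\tau$ in place of $\sigma$. Since $\tau_P$ is monotone, backward induction gives $U^k\le U^*$ and

$$D_h^k:=W_h^*-W_h^k\ge0 .$$

**Lemma 2.**

- **(a)** $\sigma_P(V)=\tau_P(V)+\epsilon\min_sV(s)$.
- **(b)** If $0\le V\le H$, then $|\sigma_P(V)-\sigma_{P'}(V)|\le\frac H2\|P-P'\|_1$.
- **(c)** $U_h^*(s,a)-U_h^k(s,a)\le P_h^o(\cdot\mid s,a)D_{h+1}^k$.
- **(d)** The differences $Q_h^k-U_h^k$ and $Q_h^*-U_h^*$ do not depend on $(s,a)$, and
$$V_1^*(s_1)-V_1^k(s_1)\le D_1^k(s_1)+\epsilon\sum_{h=2}^H\sum_sD_h^k(s).$$

*Proof.* (a) We have $\|q-P\|_1=2-2\sum_s\min\{q(s),P(s)\}$. So $q$ lies in the ball exactly when $q\ge\mu$ for some $\mu$ feasible for $\tau_P$. The remaining mass $\epsilon$ is best placed on a minimizer of $V$.

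(b) Let $\mu$ attain $\tau_P(V)$. Replacing $\mu$ by $\min\{\mu,P'\}$ removes mass at most $\frac12\|P-P'\|_1$ and does not increase $\mu V$. Restoring that mass while staying below $P'$ costs at most $H$ per unit. Now use symmetry and (a).

(c) Let $P=P_h^o(\cdot\mid s,a)$ and let $\mu$ attain $\tau_P(W_{h+1}^k)$. The difference is at most $\mu D_{h+1}^k$. This is at most $PD_{h+1}^k$, because $\mu\le P$ and $D_{h+1}^k\ge0$.

(d) By (a), $\sigma_P(W+c)=\tau_P(W)+\epsilon\min W+c$. Backward induction gives

$$Q_h^k=U_h^k+c_h^k,\qquad V_h^k=W_h^k+c_h^k,\qquad c_h^k=\epsilon\sum_{t=h+1}^H\min W_t^k,$$

and likewise for the optimal values. Finally, $\min W_t^*-\min W_t^k\le\max_sD_t^k(s)\le\sum_sD_t^k(s)$. ∎

By (d), $U^*$ and $Q^*$ have the same maximizing actions and the same gaps. We write $a^*$ for a fixed maximizing action at the pair $(h,s)$ under discussion.

### A.3 Regret analysis

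Define the evaluation errors

$$e_k=\max_{h,s,a}(\hat Q_h^k-Q_h^k)(s,a),\qquad v_k=\max_{h,s}(\hat V_h^k-V_h^k)(s)\le e_k .$$

*Proof of Theorem 1.* Work on $\mathcal G_1\cap\mathcal G_2$, using Lemmas 3 and 4 below. We always have $0\le e_k\le H$. For $k>m$, Lemma 3 together with (2) and (5) gives

$$e_k\le10H^2\sqrt{S\iota/N_0}\le\frac{\Delta}{4H}. \tag{6}$$

Since $mH\le2G$, for every $n\le K$,

$$B_n:=H\Big(G+\sum_{k\le n}e_k\Big)\le3HG+\frac{n\Delta}4. \tag{7}$$

We split the episodes at $n_0=\lceil12HG/\Delta\rceil\le13HG/\Delta$.

*Early episodes.* Let $n=\min\{n_0,K\}$. By Lemma 4 and (7), $\sum_{k\le n}D_h^k(s)\le B_n\le7HG$ for all $(h,s)$. By Lemma 2(d), the first $n$ episodes contribute at most $7(1+\epsilon HS)HG$ to the regret.

*Late episodes.* Let $n_0\le n<K$, so that $B_n\le n\Delta/2$. Suppose $\Delta_h(s,a)>0$. Applying in turn Lemmas 3 and 2(d), then Lemma 2(c) with $U^k\le U^*$, and then Lemma 4,

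$$
\begin{aligned}
\sum_{k\le n}\big(\hat Q_h^k(s,a^*)-\hat Q_h^k(s,a)\big)
&\ge\sum_{k\le n}\big(U_h^k(s,a^*)-U_h^k(s,a)-e_k\big)\\
&\ge n\Delta_h(s,a)-P_h^o(\cdot\mid s,a^*)\sum_{k\le n}D_{h+1}^k-\sum_{k\le n}e_k\\
&\ge n\Delta_h(s,a)-B_n+G\\
&\ge\tfrac12n\Delta_h(s,a)+G .
\end{aligned}
$$

Since $e^{-\beta G}\le1/A$, the update rule gives $\pi_h^{n+1}(a\mid s)\le A^{-1}e^{-\beta n\Delta_h(s,a)/2}$.

The Bellman equations give

$$V_h^*(s)-V_h^k(s)\le\sum_a\pi_h^k(a\mid s)\Delta_h(s,a)+\max_{s'}(V_{h+1}^*-V_{h+1}^k)(s').$$

Unrolling over $h$, the late episodes contribute at most

$$\sum_{h,s,a}\ \sum_{n\ge1}\frac{\Delta_h(s,a)}Ae^{-\beta n\Delta_h(s,a)/2}\le\frac{2HS}\beta\le3HSG,$$

where we used $\sum_{n\ge1}xe^{-nx}\le1$ for $x\ge0$.

Adding the two contributions proves (4). For a fixed MDP and fixed $\delta$, we have $\iota\to\infty$ and $\iota/\sqrt K\to0$ as $K\to\infty$. So both (3) and $(1+\epsilon H)^2\log A\le A\iota$ hold for all large $K$, which gives the last assertion. ∎

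**Lemma 3.** *On $\mathcal G_1$, for all $k,h,s,a$,*

$$0\le(\hat Q_h^k-Q_h^k)(s,a)\le2b_h^k(s,a)+\max_{s'}(\hat V_{h+1}^k-V_{h+1}^k)(s').$$

*Proof.* Use backward induction on $h$, so that $\hat V_{h+1}^k\ge V_{h+1}^k$. At an unvisited triple, $\hat Q_h^k=H\le b_h^k$ and the claim follows.

Otherwise, let $y=r_h(s,a)+\sigma_{P_h^o(\cdot\mid s,a)}(\hat V_{h+1}^k)$. Since $0\le\hat V_{h+1}^k\le H$, Lemma 2(b) and (2) give

$$|\hat r+\sigma_{\hat P}(\hat V_{h+1}^k)-y|\le\sqrt{\iota/N}+H\sqrt{S\iota/N}\le b_h^k(s,a).$$

Hence $\min\{y,H\}\le\hat Q_h^k(s,a)\le y+2b_h^k(s,a)$. To conclude, note that $Q_h^k\le H$ and

$$0\le y-Q_h^k(s,a)\le\max_{s'}(\hat V_{h+1}^k-V_{h+1}^k)(s').\qquad∎$$

**Lemma 4.** *On $\mathcal G_1$, for all $n\le K$ and all $(h,s)$,*

$$\sum_{k\le n}D_h^k(s)\le(H-h+1)\Big(G+\sum_{k\le n}v_k\Big).$$

*Proof.* By Lemma 2(d), and then Lemmas 3 and 2(c),

$$
\begin{aligned}
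D_h^k(s)&=Q_h^k(s,a^*)-V_h^k(s)+(U_h^*-U_h^k)(s,a^*)\\
&\le\hat Q_h^k(s,a^*)-\hat V_h^k(s)+v_k+P_h^o(\cdot\mid s,a^*)D_{h+1}^k .
\end{aligned} \tag{8}
$$

Sum over $k\le n$. By the exponential-weights bound (Lemma 5), the terms $\hat Q_h^k(s,a^*)-\hat V_h^k(s)$ sum to at most $G$. The distribution $P_h^o(\cdot\mid s,a^*)$ does not depend on $k$, so backward induction from $D_{H+1}^k=0$ finishes the proof. ∎

## B Proof of Theorem 2

Take two states, good and bad, and actions $\{1,2\}$. Every nominal transition leads to the bad state with probability $p=1/(3K)$. Rewards at step 1 are zero. At step 2, the good state pays $1$, and the bad state pays $\mathbb I\{a=\theta\}$, where $\theta\in\{1,2\}$ indexes two MDPs.

Playing $\theta$ at step 2 earns $1$ under every kernel. The adversary can give the bad state probability at least $\rho/2$, so

$$\mathrm{Regret}_\theta(K)\ge\frac\rho2\sum_{k=1}^K\big(1-\pi_2^k(\theta\mid\text{bad})\big).$$

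Run the algorithm on both MDPs with the same internal randomness and the same transitions. With probability at least $1-Kp=2/3$, the bad state is never reached at step 2. On that event the two runs produce identical policies, so their regrets sum to at least $\rho K/2$. Hence, for one value of $\theta$, the regret is at least $\rho K/4$ with probability at least $1/3$. ∎

The $s$-rectangular set of [1] contains the $(s,a)$-rectangular set of the same radius, so the same proof applies to it.

## C Proof of Theorem 3

Let $(s_h^k,a_h^k)$ be the pair observed at step $h$ of episode $k$, and let $\mathbb E_k$ denote expectation given the earlier episodes. Put

$$x_h^k=\max_s\sum_a\frac{\pi_h^k(a\mid s)}{\sqrt{N_h^k(s,a)}},\qquad X_h^k=\frac1{N_h^k(s_h^k,a_h^k)} .$$

Every state is reached with probability at least $p$, so Jensen's inequality gives $p(x_h^k)^2\le\mathbb E_kX_h^k$. Summing a harmonic series for each state-action pair gives $\sum_kX_h^k\le SA(2+\log K)\le SA\iota$.

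Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le n}(\frac12\mathbb E_kX_h^k-X_h^k)$ is a supermartingale. By Markov's inequality, outside an event of probability $He^{-\iota}\le\delta/2$,

$$\sum_k\mathbb E_kX_h^k\le2SA\iota+2\iota\le4SA\iota\qquad\text{for all }h.$$

The Cauchy–Schwarz inequality then gives $\sum_kx_h^k\le2\sqrt{SAK\iota/p}$. If $\mathcal G_1$ also holds, averaging Lemma 3 over $\pi_h^k$ and unrolling yields

$$\sum_kv_k\le10H\sqrt{S\iota}\sum_{h,k}x_h^k\le20H^2S\iota\sqrt{AK/p}.$$

By Lemmas 2(d) and 4, $\mathrm{Regret}(K)\le(1+\epsilon HS)H(G+\sum_kv_k)$. Since $G\le H^2S\iota\sqrt{AK/p}$, the theorem follows. ∎

## D Proof of Proposition 1

The hypothesis implies (3). On $\mathcal G_1\cap\mathcal G_2$, it improves (6) to $e_k\le\xi:=\Delta^2/(8H^4\log A)$ for $k>m$. Only the bound for the first $n_1=\min\{n_0,K\}$ episodes needs to change.

*The differences $D_h^k$ nearly decrease in $k$.* Fix $k>m$ and $(h,s)$. Exponential reweighting by $\hat Q_h^k$ does not lower the mean of $\hat Q_h^k$. It moves mass at most $\beta H$, because $\pi_h^{k+1}\ge e^{-\beta H}\pi_h^k$. By Lemmas 2(d) and 3,

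$$\langle\pi_h^{k+1}(\cdot\mid s)-\pi_h^k(\cdot\mid s),\,U_h^k(s,\cdot)\rangle\ge-\beta H\xi .$$

Backward induction then gives $W_h^{k+1}\ge W_h^k-(H-h+1)\beta H\xi$. Together with $0\le D_h^k\le H$, this shows that for $j\le k\le n_1$,

$$D_h^j\ge D_h^k-\gamma_j,\qquad\gamma_j=\begin{cases}H,&j\le m,\\ n_0\beta H^2\xi,&j>m.\end{cases} \tag{9}$$

Using $n_0\le13HG/\Delta$, we get $\sum_{j\le n_1}\gamma_j\le2G+n_0^2\beta H^2\xi\le32G$ and $\sum_{k\le n_1}e_k\le6G$.

*A halving recursion.* Let $R(n)=\max_{h,s}\sum_{k\le n}D_h^k(s)$. Fix $2\le n\le n_1$ and $(h,s)$, and let $P=P_h^o(\cdot\mid s,a^*)$. By the proof of Lemma 2(c), we may replace $P$ in (8) by $P-\lambda_k$, where $0\le\lambda_k\le P$ has mass $\epsilon$. Thus

$$\sum_{k\le n}D_h^k(s)\le7G+\sum_{k\le n}(P-\lambda_k)D_{h+1}^k .$$

Let $u=\lfloor n/2\rfloor$ and $\lambda=u^{-1}\sum_{j\le u}\lambda_j$. Averaging (9) over $n-u<k\le n$ gives

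$$\sum_{j\le u}\lambda_jD_{h+1}^j\ge\lambda\sum_{n-u<k\le n}D_{h+1}^k-32G .$$

The terms $\lambda_jD_{h+1}^j$ with $j>u$ are nonnegative, so

$$
\begin{aligned}
\sum_{k\le n}D_h^k(s)&\le39G+(P-\lambda)\sum_{k\le n}D_{h+1}^k+\lambda\sum_{k\le n-u}D_{h+1}^k\\
&\le39G+(1-\epsilon)R(n)+\epsilon R(\lceil n/2\rceil).
\end{aligned}
$$

Maximizing over $(h,s)$ gives $\epsilon R(n)\le39G+\epsilon R(\lceil n/2\rceil)$.

Starting from $n_1$, at most $L=\lceil\log_2(13H^2/\Delta)\rceil$ halvings lead to some $n\le\lceil G/H\rceil$, where $R(n)\le nH\le2G$. Hence $\epsilon R(n_1)\le(39L+2)G$. By Lemma 2(d), the early episodes contribute at most $7HG+(39L+2)HSG$. The late episodes contribute at most $3HSG$, as before. ∎

## E Auxiliary lemma

The following is the standard bound for exponential weights.

**Lemma 5.** *For all $n\le K$ and all $h,s,a$, we have $\sum_{k\le n}\big(\hat Q_h^k(s,a)-\hat V_h^k(s)\big)\le G$.*

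*Proof.* Write $z_k=\hat Q_h^k(s,\cdot)\in[0,H]^A$. Telescoping the normalizing constants and applying Hoeffding's lemma,

$$
\begin{aligned}
\beta\sum_{k\le n}z_k(a)-\log A
&\le\log\Big(\frac1A\sum_{a'}e^{\beta\sum_{k\le n}z_k(a')}\Big)
=\sum_{k\le n}\log\langle\pi_h^k(\cdot\mid s),e^{\beta z_k}\rangle\\
&\le\beta\sum_{k\le n}\hat V_h^k(s)+\frac{n\beta^2H^2}8 .
\end{aligned}
$$

Finally, $\dfrac{\log A}\beta+\dfrac{K\beta H^2}8=\Big(\dfrac1{\sqrt2}+\dfrac{\sqrt2}8\Big)G\le G$. ∎
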